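# Intersecting the Planarity and Connectivity Polytopes Leaves a Linear Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mutzel formulated planar $k$-augmentation, minimum planarizing $k$-augmentation and the maximum planar $k$-connected spanning subgraph problem over a single polytope. She solved instances for $k=2$ with inequalities inherited from the planar subgraph polytope and the $k$-connected subgraph polytope. We determine how far such inequalities can go when the cost is the number of changed edges. For all three problems and each $k\in\{2,3,4,5\}$, complete descriptions of both polytopes leave an integrality gap of $\Theta(n)$. Adding every valid inequality with at most $s$ positive or at most $s$ negative coefficients leaves a gap of $\Omega(n/(s+1))$. For fixed $s$, branch and cut with these inequalities needs $2^{\Omega(n)}$ leaves and split cuts in the worst case to come within any constant factor of the optimum, even with arbitrary disjunctions.

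For $k=2$ we give facets with coefficients of both signs. They reduce the gap of the two augmentation problems to a constant, and show that our dependence on $s$ is tight for these problems. Our linear-gap instances of planar $k$-augmentation are disconnected. For planar 2-augmentation of connected graphs the gap is at most 2, and it tends to 2 whenever $s=o(n)$.

## 1 Introduction

A drawing algorithm often expects a planar graph of some prescribed connectivity, so its input has to be modified first. Call a graph *feasible* if it is planar and $k$-connected. Only $k\le5$ is possible. Given a graph $G$ on $n$ nodes, we look for a feasible graph on the same nodes that differs from $G$ in as few edges as possible.

If edges may only be added, this is the *planar $k$-augmentation problem*. Kant and Bodlaender proved it NP-hard for $k=2$ and gave an algorithm with ratio 2 [KB91]. Hardness results for higher connectivity are given in [ADD+25]. If edges may only be deleted, we have the *maximum planar $k$-connected spanning subgraph problem*. If both operations are allowed, we have the *minimum planarizing $k$-augmentation problem* of Jünger and Mutzel [JM95].

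Mutzel [Mut95] treats all three problems over the convex hull $k\text{-}\mathcal{NCPLS}(K_n)$ of the feasible graphs. These graphs are the common integer points of the planar subgraph polytope $\mathcal{PLS}(K_n)$ and the $k$-connected spanning subgraph polytope $k\text{-}\mathcal{NCS}(K_n)$. Her branch and cut algorithm for $k=2$ takes its cutting planes from these two polytopes. De Simone and Jünger continued the polyhedral study for $k=2$ [DJ97]. We know of no earlier worst-case analysis of the bounds obtained in this way.

We show that no further knowledge of the two polytopes can give a good guarantee. Each of the three problems has instances with optimum $\Omega(n)$ on which their intersection gives a lower bound of at most $4(k-1)$. The cause lies in the signs of the coefficients. Both polytopes are described by inequalities whose coefficients have a single sign, whereas a bounded gap requires inequalities with $\Omega(n)$ coefficients of each sign.

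Branching does not repair this in subexponential size. Exponential lower bounds for the traveling salesman problem are known for cutting plane proofs [CCH89] and for branching on general disjunctions [DDM23]. They concern exact solution, starting from the subtour relaxation. Our bounds hold for every constant approximation factor, with all single-signed valid inequalities available for free.

We use two ideas from that line of work. The switching of two cycles in Section 3 is a gadget of Kaibel and Weltge [KW15]. The midpoint argument in Section 4 is their hiding set method, which has been applied to branching trees in [DDM23, GP24]. Our construction surrounds the gadget with obstacles to planarity. One parity then satisfies the planarity inequalities and the other satisfies the connectivity inequalities, although both are far from every feasible graph.

Section 2 defines the relaxations and recalls the results we need. Section 3 constructs the instances and bounds the integrality gap. Section 4 treats branch and cut, as well as the Sherali–Adams and Lasserre hierarchies. The last two sections are restricted to $k=2$. Section 5 gives facets with coefficients of both signs and matching upper bounds, and Section 6 treats planar augmentation of connected graphs.

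## 2 The Polytopes and Their Relaxations

Let $K_n=(V,E)$ and $k\in\{2,3,4,5\}$. We identify a graph on $V$ with its edge set and with its incidence vector. We write $x(F)=\sum_{e\in F}x_e$, and $(U:W)$ for the set of edges of $K_n$ between disjoint node sets $U$ and $W$. The feasible graphs are the integer solutions of

$$
\begin{array}{lll}
0\le x_e\le1 & \text{for } e\in E, & (1)\\
x(K)\le|K|-1 & \text{for every subdivision } K \text{ of } K_5 \text{ or } K_{3,3}, & (2)\\
x(U:W)\ge1 & \text{for disjoint nonempty } U,W \text{ with } |U|+|W|=n-k+1. & (3)
\end{array}
$$

We call (2) the *Kuratowski inequalities* and (3) the *node-cut inequalities*.

**Theorem 1 [JM96, Mut95].** *The polytope $\mathcal{PLS}(K_n)$ is full dimensional, and every Kuratowski inequality defines a facet of it. For $n\ge7$, the polytope $2\text{-}\mathcal{NCPLS}(K_n)$ is full dimensional.*

A 0/1 vector is *even* or *odd* according to its number of ones.

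**Theorem 2 [Jer75].** *The convex hull of the even vectors in $\{0,1\}^t$ consists of all $y\in[0,1]^t$ with $\|y-z\|_1\ge1$ for every odd $z$. The same holds with the parities exchanged.*

**Definition 1** For an integer $s\ge0$, let $R_s$ be the set of points satisfying every inequality that is valid for $k\text{-}\mathcal{NCPLS}(K_n)$ and has at most $s$ positive or at most $s$ negative coefficients.

Planarity is preserved by deleting edges, and $k$-connectivity by adding edges. Hence both polytopes have single-signed descriptions, and

$$k\text{-}\mathcal{NCPLS}(K_n)\subseteq R_s\subseteq R_0\subseteq\mathcal{PLS}(K_n)\cap k\text{-}\mathcal{NCS}(K_n).$$

For an input graph $G$, all three problems minimize the *cost*

$$d_G(x)=\sum_{e\in G}(1-x_e)+\sum_{e\notin G}x_e$$

over the feasible graphs in a face $\Phi$ of the unit cube. For planar augmentation, $\Phi$ is given by $x_e=1$ for $e\in G$. For the subgraph problem it is given by $x_e=0$ for $e\notin G$. For planarizing augmentation it is the whole cube. In [Mut95] these equations are enforced by large weights. Imposing them directly can only strengthen a relaxation.

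We denote the optimum by $\mathrm{opt}$, and the minimum cost over $R_s\cap\Phi$ by $\mathrm{lp}_s$. The *gap* of $R_s$ is the largest ratio $\mathrm{opt}/\mathrm{lp}_s$ over all instances on $n$ nodes with $0<\mathrm{opt}<\infty$.

**Definition 2** A graph $H$ on $V$ is *$s$-expandable* if there are $s+1$ pairwise disjoint sets $F\subseteq E\setminus H$ for which $H\cup F$ is feasible. It is *$s$-reducible* if there are $s+1$ pairwise disjoint sets $F\subseteq H$ for which $H\setminus F$ is feasible.

**Lemma 1** *If $x$ is a convex combination of $s$-expandable graphs, and also a convex combination of $s$-reducible graphs, then $x\in R_s$.*

*Proof.* Let $a^Tx\le a_0$ be valid with at most $s$ negative coefficients, and let $H$ be $s$-expandable. One of its $s+1$ sets $F$ contains no edge with a negative coefficient. Thus $a(H)\le a(H\cup F)\le a_0$.

If the inequality has at most $s$ positive coefficients and $H$ is $s$-reducible, we get $a(H)\le a(H\setminus F)\le a_0$ in the same way. In either case, averaging shows that $x$ satisfies the inequality. □

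## 3 The Integrality Gap

We describe the instances by skeletons that do not depend on $k$. Their nodes will be replaced by the following graphs.

**Lemma 2** *For every $N\ge64$ there is a 5-connected plane graph with $N$ nodes, at least 16 of which lie on the outer face.*

*Proof.* Let $r=\lfloor N/4\rfloor$. Take the snub antiprism with outer rim $u_1\dots u_r$, middle cycle $w_1\dots w_{2r}$ and inner rim $v_1\dots v_r$. Here $u_i$ is adjacent to $w_{2i-1},w_{2i},w_{2i+1}$, and $v_i$ to $w_{2i},w_{2i+1},w_{2i+2}$, with cyclic indices. Every middle node has three rim neighbors, at least one on each rim.

Delete at most four nodes. If at most one is a middle node, the rest of the middle cycle is connected and contains a neighbor of every rim node.

Otherwise at most two rim nodes are deleted. If each rim loses at most one node, both rims stay connected. One of the disjoint paths $u_iw_{2i}v_i$ survives, and every remaining middle node keeps a rim neighbor. If one rim loses two nodes, the other is intact and contains a neighbor of every middle node. Every remaining node of the first rim then keeps one of its three middle neighbors.

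So the graph is 5-connected. Finally add $N-4r\le3$ nodes inside the inner rim, joined to disjoint groups of five consecutive rim nodes. This preserves planarity and 5-connectivity. □

We call these graphs *cells*. On the outer face of a cell we fix four disjoint groups of $k-1$ consecutive nodes. They are its *ports*, numbered $1,\dots,4$ clockwise.

A *skeleton* is a graph whose edge ends carry labels from $\{1,2,3,4\}$, with distinct labels at each node. It is *plane* if it has a crossing-free drawing in which the labels at every node occur in clockwise cyclic order. Its *blow-up* replaces every node by a cell, and every edge by a matching between the two ports named by its labels. Counting clockwise, the $i$-th node of one port is matched to the $(k-i)$-th node of the other.

**Lemma 3** *The blow-up of a plane skeleton is planar. The blow-up of a 2-edge-connected skeleton is $k$-connected.*

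*Proof.* In the first case, each matching can be drawn as $k-1$ parallel curves along its skeleton edge.

In the second case, delete at most $k-1$ nodes. Every cell stays connected. The matchings are node-disjoint and have $k-1$ edges each, so at most one of them loses all its edges. The skeleton is still connected without the corresponding edge. □

From now on let $\ell=s+4$. The *prism* $\Pi_i$ consists of an inner rim $u_{i,0}\dots u_{i,\ell-1}$, an outer rim $v_{i,0}\dots v_{i,\ell-1}$, and the edges $u_{i,j}v_{i,j}$. Put $p_i=u_{i,0}$ and $q_i=v_{i,2}$. The prism is 3-connected and these two nodes share no face, so $\Pi_i+p_iq_i$ is nonplanar.

To *open the prisms at $j$* means to delete $u_{i,j}u_{i,j+1}$ and $v_{i,j}v_{i,j+1}$ for all $i$, with $j+1$ taken modulo $\ell$. Each prism then becomes a ladder, which is biconnected and outerplanar. The $\ell$ values of $j$ give disjoint sets of deleted edges.

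**Definition 3** Let $m\ge1$ and $t\ge2$. Draw concentrically, from the inside out, a clockwise cycle $a_0\dots a_t$, the prisms $\Pi_1,\dots,\Pi_m$, and a counterclockwise cycle $b_0\dots b_t$. Add the *links*

$$a_0p_1,\quad q_1p_2,\quad\dots,\quad q_{m-1}p_m,\quad q_mb_0 .$$

Every node has four directions: two along its circle, inward and outward. Label them clockwise, starting with the direction of its successor. This gives a plane skeleton $\Gamma_0$.

For $y\in\{0,1\}^t$, obtain $\Gamma_y$ by the following change for every $j$ with $y_j=1$:

$$\text{replace } a_{j-1}a_j,\ b_{j-1}b_j\quad\text{by}\quad a_{j-1}b_j,\ b_{j-1}a_j .$$

Like the old edges, the new ones have label 1 at index $j-1$ and label 3 at index $j$.

Let $n\ge128(m\ell+t+1)$. Use the same cell with 64 nodes everywhere except at $p_1$, whose cell is chosen so that there are $n$ nodes in total. Let $G_y$ be the blow-up of $\Gamma_y$.

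**Lemma 4** *If $y$ is even, then $G_y$ is $s$-expandable. If $y$ is odd, then $G_y$ is $s$-reducible.*

*Proof.* Exchange $a_j$ and $b_j$ for those $0<j<t$ for which $y_1+\dots+y_j$ is odd. This preserves labels. It maps $\Gamma_y$ to $\Gamma_0$ if $y$ is even, and to $\Gamma_{(0,\dots,0,1)}$ if $y$ is odd. So it suffices to treat these two skeletons.

In $\Gamma_0$ each link lies in an annulus between two cycles, at least one of which has $\ell$ nodes. Thus at least $\ell-1$ possible new edges join the two cycles and avoid the ends of the link. Any one of them can be drawn in the annulus, using directions that are still free. Adding one such edge per link gives a plane 2-edge-connected skeleton, whose blow-up is feasible by Lemma 3. There are at least $s+1$ pairwise disjoint choices.

For the odd case, first open the prisms of $\Gamma_0$ at any $j$. The drawing stays connected, and the faces incident with the links merge into one face $f$. This face lies to the left of both $a_{t-1}a_t$ and $b_{t-1}b_t$. Hence its boundary walk has the form

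$$a_{t-1},a_t,\dots,b_{t-1},b_t,\dots$$

We can therefore draw $a_tb_{t-1}$ and $b_ta_{t-1}$ in $f$ without a crossing, using these four corners. Now delete $a_{t-1}a_t$ and $b_{t-1}b_t$. The new edge ends take the places of the old ones, so the resulting skeleton is plane.

This skeleton is $\Gamma_{(0,\dots,0,1)}$ with its prisms opened at $j$. It consists of $m$ ladders and one cycle, joined in a ring by the links. It is 2-edge-connected, so its blow-up is feasible. The $\ell$ choices of $j$ prove the claim. □

Our instances are

- $G_0$ for planarizing augmentation,
- $G^-=\bigcap_yG_y$ for planar augmentation,
- $G^+=\bigcup_yG_y$ for the subgraph problem.

By Lemma 4 all three have a solution. In particular, $G_0$ and $G^-$ are planar and $G^+$ is $k$-connected.

**Lemma 5** *Each of the three instances has $\mathrm{opt}\ge m/2$.*

*Proof.* Let $H$ be feasible, and let $X_i$ be the node set of the cells of $\Pi_i$. Suppose that $H$ agrees with the input on all pairs of nodes that meet $X_i$. Take a component $D$ of $H-X_i$. Its neighbors lie in the two ports used by the links at $p_i$ and $q_i$. A port has only $k-1$ nodes, so $D$ has neighbors in both.

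Contracting $D$ and the cells shows that $\Pi_i+p_iq_i$ is a minor of $H$, a contradiction. So every $X_i$ meets a changed edge, and an edge meets at most two of these sets. □

The map $y\mapsto G_y$ extends to an affine map $y\mapsto x(y)$ on $[0,1]^t$. For each of the three instances its image lies in $\Phi$, and

$$d_{G_0}(x(y))=4(k-1)\sum_jy_j,\qquad d_{G^-}(x(y))=d_{G^+}(x(y))=2(k-1)t. \tag{4}$$

Let

$$C=\{y\in[0,1]^t:\ \|y-z\|_1\ge1\text{ for all }z\in\{0,1\}^t\}.$$

By Theorem 2, every point of $C$ is a convex combination of even vectors and also of odd vectors. Lemmas 1 and 4 give

$$x(y)\in R_s\quad\text{for all }y\in C. \tag{5}$$

**Theorem 3** *Let $k\in\{2,3,4,5\}$ and $m=\lfloor(n-384)/(128(s+4))\rfloor\ge1$. Each of the three problems has a solvable instance on $n$ nodes with*

$$\mathrm{opt}\ge m/2\qquad\text{and}\qquad\mathrm{lp}_s\le4(k-1).$$

*The gaps of $R_0$ and of $\mathcal{PLS}(K_n)\cap k\text{-}\mathcal{NCS}(K_n)$ are $\Theta(n)$.*

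*Proof.* Take $t=2$ and $y=(\frac12,\frac12)\in C$. Lemma 5, (4) and (5) give the first statement.

For the upper bound on the gap, let $x\in\Phi$ lie in both polytopes. An input with $\mathrm{opt}>0$ violates (2) or (3) by 1, so $d_G(x)\ge1$. Both $x$ and any solution have coordinate sum at most $3n$. Hence $\mathrm{opt}\le d_G(x)+6n\le(6n+1)d_G(x)$. □

In particular, any system of valid inequalities with bounded gap for one of the three problems contains an inequality with $\Omega(n)$ positive and $\Omega(n)$ negative coefficients.

## 4 Branch and Cut

We allow the algorithm to use all inequalities of $R_s$ for free. It may branch on any linear disjunction that covers the integer points. It may also add *split cuts*. These are inequalities valid for the current relaxation on both sides of a disjunction $\pi^Tx\le\pi_0$ or $\pi^Tx\ge\pi_0+1$ with integer data. They include Chvátal–Gomory cuts and Gomory mixed integer cuts. Symmetry and dominance arguments are not part of this model.

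**Definition 4** A *$\beta$-certificate* is a family of convex sets that covers the integer points of $\Phi$, such that no member contains a point of $R_s\cap\Phi$ of cost at most $\beta$.

A run that proves $\mathrm{opt}>\beta$ with $N$ leaves and $N'$ split cuts yields a $\beta$-certificate of size at most $N+2N'$. To see this, let $Q$ be the part of $\Phi$ satisfying the branching constraints and split cuts currently in force. Each leaf contributes its set $Q$. Each split cut contributes, for either side of its disjunction, the points of $Q$ on that side that violate the cut. These two sets are convex and disjoint from $R_s$.

**Theorem 4** *Let $k\in\{2,3,4,5\}$ and $\rho\ge1$, and let $n/(\rho(s+1))$ exceed a suitable absolute constant. Each of the three problems has a solvable instance on $n$ nodes, and an integer $\beta<\mathrm{opt}/\rho$, for which every $\beta$-certificate has size $2^{\Omega(n/(\rho(s+1)))}$.*

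*Proof.* Use the instances of Section 3 with

$$m=\left\lfloor\frac n{256\ell}\right\rfloor,\qquad t=\left\lfloor\frac{m-1}{8(k-1)\rho}\right\rfloor,\qquad\beta=4(k-1)t.$$

Then $t\ge2$, $n\ge128(m\ell+t+1)$ and $\beta<m/(2\rho)\le\mathrm{opt}/\rho$.

Two different even vectors $y,y'$ differ in at least two coordinates, so their midpoint lies in $C$. By (4) and (5), the midpoint of $G_y$ and $G_{y'}$ lies in $R_s\cap\Phi$ and has cost at most $\beta$. No member of a certificate contains both graphs. Hence there are at least $2^{t-1}$ members. □

Whenever $\mathrm{opt}>\beta\ge1$, branching on variables proves this with $n^{O(\beta)}$ leaves, by enumerating all sets of at most $\beta$ changes. For planarizing 2-augmentation, this enumeration is optimal in the worst case up to the constant in the exponent.

**Theorem 5** *Let $m=\lfloor n/(4(s+4))\rfloor\ge1$. There is a connected planar instance of minimum planarizing 2-augmentation on $n$ nodes with $\mathrm{opt}\ge m/2$, such that for $13\le\beta<m/2$ the smallest $\beta$-certificate has size $n^{\Theta(\beta)}$.*

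*Proof.* We use no blow-up. Let $G$ consist of $\Pi_1,\dots,\Pi_m$, the links $q_ip_{i+1}$, and a path $p_1z_1z_2\dots$ through the remaining nodes. There are at least $n/2$ of these. The proof of Lemma 5, with single nodes in place of cells and ports, gives $\mathrm{opt}\ge m/2$.

Put $h=\lfloor n/4\rfloor$ and $j=\lfloor(\beta-1)/12\rfloor$, so that $1\le j\le h/2$. Let $Z_1=\{z_1,\dots,z_h\}$ and $Z_2=\{z_{h+1},\dots,z_{2h}\}$. For a sequence $\tau=(i_1,\dots,i_j)$ of distinct elements of $\{2,\dots,h\}$, define a graph $O_\tau$ as follows. Move $z_{i_1},\dots,z_{i_j}$, in this order, directly behind $z_1$ on the path. Move $z_{h+i_1},\dots,z_{h+i_j}$ behind $z_{h+1}$ in the same way. Then join the last node of the path to $q_m$.

Moving a node changes at most six edges, so $d_G(O_\tau)\le12j+1\le\beta$. Opening the prisms leaves a ring of ladders closed by a path, which is feasible. Hence $O_\tau$ is $s$-reducible.

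Let $\tau\ne\sigma$. On each $Z_i$, the graphs $O_\tau$ and $O_\sigma$ induce different Hamiltonian paths, because they give different orders with the same first node. Choose $e\in O_\tau\setminus O_\sigma$ inside $Z_1$, and $f\in O_\sigma\setminus O_\tau$ inside $Z_2$. Consider $O_\tau-e+f$ and $O_\sigma-f+e$. Each consists of the linked prisms, a path hanging from $p_1$, a path hanging from $q_m$, and one chord of one of these paths.

For any rim index $i\notin\{0,2\}$, join the free ends of the two paths to $u_{1,i}$ and $v_{m,i}$, respectively. Also add $v_{a,i}u_{a+1,i}$ for all $1\le a<m$. The result is planar and biconnected. So both graphs are $s$-expandable.

By Lemma 1, the midpoint of $O_\tau$ and $O_\sigma$ lies in $R_s$. A certificate therefore needs a separate member for every $\tau$. There are at least $(h/2)^j=n^{\Omega(\beta)}$ sequences. □

We turn to the hierarchies of Sherali and Adams [SA90] and of Lasserre [Las01], applied to any linear description of $R_s$. We need only the following consequence of their definitions. The mean of a random 0/1 vector $X$ lies in level $r$ if

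$$\mathbb E[g(X)q(X)]\ge0$$

for every affine function $g$ that is nonnegative on $R_s$ and every multiplier $q$. For Sherali–Adams, the multipliers are the products of at most $r$ factors $x_e$ or $1-x_e$. For Lasserre, they are the squares of polynomials of degree at most $r$. We use a biased version of the uniform distribution, which is the standard choice for cropped cubes such as $C$ (see [Lau03]).

**Theorem 6** *Let $t\ge5r+4$. On the instance $G_0$ of minimum planarizing $k$-augmentation, level $r$ of the Sherali–Adams hierarchy has value at most $5(k-1)$. Level $r$ of the Lasserre hierarchy has value at most $10(k-1)(r+1)$.*

*Proof.* Let $X=x(Y)$, where the $Y_j$ are independent bits with mean $\theta\le\frac12$. By (5) and Farkas' lemma, $g(x(y))$ is a nonnegative combination of $1$, $y_j$, $1-y_j$ and the functions $\|y-z\|_1-1$, which are affine on the cube. So it suffices to show

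$$\mathbb E\big[\|Y-z\|_1\,q(X)\big]\ge\mathbb E[q(X)]\quad\text{for all }z\in\{0,1\}^t. \tag{6}$$

For Sherali–Adams take $\theta=1/(t-r)$. A multiplier depends on at most $r$ bits. Each other bit is independent of it and differs from $z_j$ with probability at least $\theta$. This gives (6).

For Lasserre take $\theta=2(r+1)/(t-r)$. Write $q(X)=f(Y)^2$, with $f$ multilinear of degree at most $r$. Put $\chi_j=(Y_j-\theta)/\sqrt{\theta(1-\theta)}$ and write $f=f_j+\chi_jh_j$, where $f_j$ and $h_j$ do not depend on $Y_j$. The products of distinct $\chi_j$ are orthonormal, so

$$\sum_j\mathbb Eh_j^2\le r\,\mathbb Ef^2,\qquad\sum_j\mathbb Ef_j^2\ge(t-r)\,\mathbb Ef^2 .$$

According as $z_j=0$ or $z_j=1$, the expectation of $|Y_j-z_j|f^2$ equals

$$\mathbb E\big(\sqrt\theta f_j+\sqrt{1-\theta}\,h_j\big)^2\qquad\text{or}\qquad\mathbb E\big(\sqrt{1-\theta}\,f_j-\sqrt\theta h_j\big)^2 .$$

Since $(a+b)^2\ge a^2/2-b^2$, both are at least $\frac\theta2\mathbb Ef_j^2-\mathbb Eh_j^2$. The sum over $j$ is at least $(\theta(t-r)/2-r)\mathbb Ef^2=\mathbb Ef^2$, which is (6).

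In both cases the mean of $X$ has cost $4(k-1)\theta t$, and $t/(t-r)\le5/4$. □

For fixed $s$ we may take both $m$ and $t$ linear in $n$. The Sherali–Adams gap is then still $\Omega(n)$ after $\Omega(n)$ levels.

## 5 Facets with Coefficients of Both Signs

For the rest of the paper let $k=2$. The obstruction used in Lemma 5 can be written as a linear inequality.

**Theorem 7** *Let $K\subseteq E$ be a subdivision of $K_5$ or $K_{3,3}$, let $pq\in K$, and put $B=K-pq$. Let $W\subseteq V\setminus V(K)$ be nonempty, and let $I=V\setminus(W\cup\{p,q\})$. The* Kuratowski-cut inequality

$$x(B)-x(I:W)\le|B|-1 \tag{7}$$

*is valid for $2\text{-}\mathcal{NCPLS}(K_n)$. It defines a facet if $|W|\ge2$.*

*Proof.* A feasible graph $H$ violating (7) contains $B$ and no edge of $(I:W)$. By biconnectivity, every component of $H[W]$ is adjacent to both $p$ and $q$. Then $H$ contains a subdivision of $K$, a contradiction.

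Now let $|W|\ge2$ and $U=V\setminus W$. We use two types of feasible graphs that satisfy (7) with equality.

(a) For $f\in B$, take a triangulation $T$ on $U$ containing $K-f$. Add a triangulation on $W\cup\{p,q\}$ containing $pq$.

(b) Take a triangulation $T$ on $U$ containing $B$, and an edge $uz\in T$ with $u\in I$ and $z\in\{p,q\}$. Add a path from $u$ to $z$ whose inner nodes are the nodes of $W$, in any order.

Triangulations with at least four nodes are 3-connected. So a graph of type (a) stays feasible when any one edge is deleted. A graph of type (b) stays feasible when any one edge of $T$ is deleted.

Suppose that $a^Tx=a_0$ holds on the face defined by (7). Type (a) shows that $a_g=0$ for every edge $g$ inside $W\cup\{p,q\}$.

Let $g\notin K$ be an edge inside $U$. By Theorem 1, the facet $x(K)=|K|-1$ of $\mathcal{PLS}(K_n)$ is not contained in the hyperplane $x_g=0$. Hence $K-f+g$ is planar for some $f\in K$. Extend this graph to a triangulation on $U$. Use type (a) if $f\ne pq$, and type (b) otherwise. Deleting $g$ shows that $a_g=0$.

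Type (a) now gives $a(B)-a_f=a_0$ for every $f\in B$. So these coefficients have a common value $\alpha$, and $a_0=\alpha(|B|-1)$.

We claim that for every $u\in I$, one of $B+up$ and $B+uq$ is planar. This is clear if $u\notin V(K)$. The graph $B$ consists of a subdivision $B'$ of $K_5-p'q'$ or $K_{3,3}-p'q'$, and two possibly trivial paths from $p'$ to $p$ and from $q'$ to $q$. If $u$ lies on one of these paths, join it to the free end of that path. Otherwise $u$ lies in $B'$. Every face of $B'$ contains $p'$ or $q'$: they are the two apices of a triangular bipyramid, or they subdivide two disjoint edges of $K_4$. Draw the corresponding path in a face containing $u$, and join its end to $u$. This proves the claim.

Consequently, every edge $uw\in(I:W)$ occurs in a graph of type (b), which gives $a_{uw}=-\alpha$. Thus $(a,a_0)$ is a multiple of the coefficients of (7). Since the polytope is full dimensional, (7) defines a facet. □

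To bound the gap we need an augmentation procedure. The following one is a form of the greedy climb in the block tree used by Kant and Bodlaender [KB91].

Let $G$ be connected and planar with $n\ge3$, and root its block tree at a block. Every other block $D$ has a parent cut node $c(D)$. Its *children* are the blocks $D'$ with $c(D')\in V(D)\setminus\{c(D)\}$. Call $D$ *passable* if $D+c(D)c(D')$ is planar for some child $D'$, and *terminal* otherwise.

**Lemma 6** *The graph $G$ can be made feasible by adding one edge per terminal block.*

*Proof.* Let every passable block choose a child as in the definition. This partitions the non-root blocks into descending chains, each ending in a terminal block. Start with the root block as $H$, and add the chains in order of the depth of their first blocks.

The next chain $D_1,\dots,D_j$ meets $H$ only in $c(D_1)$. Add it together with an edge from a neighbor of $c(D_j)$ in $D_j$ to a neighbor of $c(D_1)$ in $H$. The new edge closes $H,D_1,\dots,D_j$ into a ring. Each piece is biconnected or a single edge, and can be drawn with its two attachment nodes on the outer face. So the ring is planar and biconnected, and we take it as the new $H$. □

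**Theorem 8** *For planar 2-augmentation and for minimum planarizing 2-augmentation, respectively,*

$$\mathrm{opt}\le10\,\mathrm{lp}_s+\frac{3n}{s+1}\qquad\text{and}\qquad\mathrm{opt}\le21\,\mathrm{lp}_s+\frac{3n}{s+1}.$$

*For both problems the gap of $R_s$ is $\Theta(1+n/(s+1))$. Adding all inequalities (7) to $R_0$ reduces the gaps to at most 10 and 21.*

*Proof.* Let $G$ be planar and not feasible. An *end block* is a block with at most one cut node, where isolated nodes count as blocks. A block $D$ is *bad* if it has exactly two cut nodes $p,q$ and $D+pq$ is nonplanar. Suppose there are $\nu$ end blocks and $b$ bad blocks.

Make $G$ connected by adding fewer than $\nu$ bridges. No bridge increases the number of end blocks, and each creates at most two bad blocks. In the resulting graph, a terminal block is an end block, is bad, or has at least three cut nodes. There are fewer blocks of the last kind than end blocks. By Lemma 6, the total number of edges we must add is at most

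$$\nu+\nu+(b+2\nu)+\nu=5\nu+b.$$

Let $x\in R_s$, and let $I(D)$ be the set of non-cut nodes of a block $D$ of $G$. These sets are pairwise disjoint. For an end block $D$, (3) shows that the non-edges of $G$ meeting $I(D)$ have total value at least 1.

For a bad block $D$, choose a Kuratowski subgraph $K$ of $D+pq$. It contains $pq$. With $B=K-pq$ and $W=V\setminus V(D)$, inequality (7) reads

$$\sum_{e\in B}(1-x_e)+x(I(D):W)\ge1 .$$

The set $(I(D):W)$ contains no edge of $G$. If $D$ has at most $s$ edges, this inequality holds on $R_s$.

Add the inequalities for the end blocks and for the $b'$ bad blocks with at most $s$ edges. Every term of $d_G(x)$ occurs at most twice, so $\nu+b'\le2d_G(x)$. Moreover $b-b'\le3n/(s+1)$. Hence adding at most $10d_G(x)+3n/(s+1)$ edges makes $G$ feasible. If $x$ satisfies all of (7), the last term can be dropped.

Now let $G$ be arbitrary. Since $x\in\mathcal{PLS}(K_n)$, some planar graph $G'$ has $d_G(G')\le d_G(x)$. The triangle inequality gives $d_{G'}(x)\le2d_G(x)$. Changing $G$ to $G'$ and then augmenting $G'$ gives the factor $1+2\cdot10=21$.

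Finally, $\mathrm{lp}_s\ge1$ whenever $\mathrm{opt}>0$, and Theorem 3 supplies the matching lower bound. □

For planar augmentation, this proof uses only one inequality (7) per bad block of the input. These inequalities can be found by planarity tests and placed in the initial linear program.

## 6 Planar Augmentation of Connected Graphs

The instance $G^-$ is disconnected, and for $k=2$ this is unavoidable. On connected graphs the basic system (1)–(3) already has gap at most 2. Passing to $R_s$ does not improve this constant as long as $s=o(n)$.

**Theorem 9** *For planar 2-augmentation of a connected graph $G$, every $x\in\Phi$ satisfying (1)–(3) has $\mathrm{opt}\le2d_G(x)$. Conversely, for $L\ge2$ and $n\ge2L(s+5)+2$, there is a connected planar graph on $n$ nodes with $\mathrm{opt}\ge2L-1$ and $\mathrm{lp}_s\le L$.*

*Proof.* Let $D$ be a terminal block. Let $W$ consist of the nodes of $D$ and its descendants, except $c(D)$, and put $U=V\setminus(W\cup\{c(D)\})$. Then $x(U:W)\ge1$ by (3), and $(U:W)$ contains no edge of $G$.

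Let $x_{uw}>0$ with $u\in U$ and $w\in W$. Since $x_e=1$ on $G$, (2) implies that $G+uw$ is planar. If $w\notin V(D)$, then for some child $D'$ there is a path from $c(D')$ through $uw$ to $c(D)$ that meets $D$ only in its ends. This would make $D$ passable.

So the non-edges meeting $V(D)\setminus\{c(D)\}$ have total value at least 1. These node sets are pairwise disjoint. Hence there are at most $2d_G(x)$ terminal blocks, and Lemma 6 gives the first statement.

For the second, take a wheel with hub $h$ and rim $r_0,r_1,\dots$ of length $n-L\ell-2L-2\ge L\ell$. For $0\le i<L$, replace the spoke $hr_{i\ell}$ by a path $S_i$ with $\ell$ inner nodes. Attach a leaf $a_i$ to an inner node $g_i$ of $S_i$. Add a node $b$ adjacent to $h$, and attach leaves $b_0,\dots,b_{L-1}$ to $b$. Call this graph $G$.

The subdivided wheel has a unique embedding. In a planar supergraph of $G$, the node $a_i$ lies in one of the two wheel faces along $S_i$. These pairs of faces are disjoint, so no two $a_i$ are adjacent. The star at $b$ lies in a single wheel face, so at most one $a_i$ is adjacent to a node $b_j$.

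The graph $G-b$ has $L+1$ components. A solution therefore has at least $L$ new edges meeting the nodes $b_j$. At least $L-1$ of the nodes $a_i$ each need a further edge of their own. Thus $\mathrm{opt}\ge2L-1$.

Let $x$ be 1 on $G$, $1/L$ on all edges $a_ib_j$, and 0 elsewhere. Its cost is $L$. It is the average of the $L$ planar graphs

$$H_i=G\cup\{a_ib_j:0\le j<L\}.$$

Joining every other $a_{i'}$ to any node of $S_{i'}-g_{i'}$ makes $H_i$ feasible. There are $\ell+1$ choices for each of these edges, so $H_i$ is $s$-expandable.

The point $x$ is also the average of the graphs $G\cup M$, where $M$ runs over the perfect matchings between the $a_i$ and the $b_j$. Fix $0\le c<\ell$, and delete the rim edges $r_{i\ell+c}r_{i\ell+c+1}$ for all $i$, with cyclic indices. The wheel falls into $L$ biconnected subdivided fans sharing only $h$, and each fan contains exactly one $S_i$.

If $a_ib_j\in M$, the fan containing $S_i$ together with the path $g_ia_ib_jbh$ is planar and biconnected. The whole graph arises by gluing these $L$ graphs along the edge $bh$, so it is feasible. The $\ell$ choices of $c$ show that $G\cup M$ is $s$-reducible. By Lemma 1, $x\in R_s$. □

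For growing $s$, we have proved matching upper bounds only for the two augmentation problems with $k=2$. Whether Theorem 3 has the right dependence on $s$ in the remaining cases is left open.
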